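\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\ot}{\overline{\theta}}
\newcommand{\os}{\overline{s}}
\newcommand{\oF}{\overline{F}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\DWL}{\mathrm{DWL}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\begin{document}

\title[Multi-Dimensional Screening without Symmetry]{Multi-Dimensional Screening without Symmetry: Tight Bounds on the Gains from Buyer-Optimal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

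\begin{abstract}
A monopolist with zero costs sells several goods to a buyer who learns about his values through a signal. For exchangeable priors and a linear class of value functions, Deb and Roesler showed that the buyer-optimal outcome gives the buyer all the surplus that the seller cannot guarantee herself with an informationally robust mechanism. I allow any prior over bounded, nonnegative bundle values under which the grand bundle is worth the most. The buyer-optimal outcome always gives the buyer at least half of this surplus, so its deadweight loss never exceeds its consumer surplus. The factor one half is tight even for additive values, and the full share can be out of reach with three independent goods. I also construct an explicit signal about the grand bundle value under which efficient pure bundling is optimal in every such environment. It yields the best lower bound on buyer-optimal consumer surplus that depends only on the distribution of that value. As a consequence, buyer-optimal outcomes realize at least three quarters of the gains from trade.
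\end{abstract}

\maketitle

\section{Introduction}

How much can a buyer gain from being imperfectly informed when he faces a monopolist who sells many goods? There is a natural ceiling. Let $\omu$ be the gains from trade, and let $\pi^*$ be the best profit that the seller can guarantee without knowing how the buyer learns. No signal can leave the buyer more than $\omu-\pi^*$, which I call the \emph{contestable surplus}. With one good he can obtain all of it \citep{RS,Du}. \citet{DR21,DR24} prove the same for many goods, provided that the prior is exchangeable and the value of each bundle is proportional to the sum of the values of its goods. Symmetry lets them reduce the problem to the sale of a single good, and they leave its extension to asymmetric priors open.

This paper drops both assumptions. The buyer's values for the bundles can have any bounded joint distribution, as long as they are nonnegative and the grand bundle is worth the most. The rest of the model is unchanged. In particular, costs are zero, and the buyer-optimal outcome is the pair of a signal and a profit-maximizing mechanism that has the highest consumer surplus, $\CS^*$.

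\medskip

The main result (Theorem~\ref{thm:half}) is that, in every such environment,
\[
\tfrac12(\omu-\pi^*)\;\le\;\CS^*\;\le\;\omu-\pi^* .
\]
The lower bound is delivered by any signal that minimizes the seller's optimal profit, together with a suitable optimal mechanism. So the link between buyer-optimal learning and informational robustness survives without symmetry, up to a factor that does not depend on the number of goods, their correlation or their complementarities.

The factor cannot be improved, even with additive values (Theorem~\ref{thm:tight}). In the environments that show this, the buyer wants trade to be inefficient. His best outcome destroys almost as much surplus as it gives him, and every efficient outcome gives him a negligible fraction of that amount. Independence does not restore the exact result either. There are three independent goods with additive values for which no outcome is both efficient and worst for the seller (Theorem~\ref{thm:indep}).

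\medskip

I then ask what remains of pure bundling. There is an explicit signal, built from the grand bundle value alone, under which it is optimal to sell the grand bundle with probability one, whatever the other bundles are worth (Theorem~\ref{thm:bundle}). The price has a closed form. The resulting consumer surplus is exactly the infimum of $\CS^*$ over environments with the given distribution of the grand bundle value. Two distribution-free bounds follow, with $\kappa\approx0.2435$. Every buyer-optimal outcome wastes at most $\kappa\omu$, and random pure bundling has a revenue guarantee of at least $\pi^*-\kappa\omu$. The second bound is tight.

\medskip

The proof of the main result never solves for an optimal mechanism. It measures consumer surplus indirectly, by asking how much better off the seller would be if she placed a small weight $\lambda$ on it. Such a seller discounts information rents by $1-\lambda$. Write $1-\lambda=\beta^2$. The key step garbles the signal so that an ordinary profit maximizer faces approximately the same tradeoffs. Loosely, the garbling shrinks differences between types by the factor $\beta$ and spreads them over $1/\beta$ times as many buyers. Both changes reduce marginal information rents, but only the second scales up the total surplus that the seller fails to extract. That shortfall can never exceed $\omu-\pi^*$. Hence the weighted seller's shortfall is at most about $\sqrt{1-\lambda}\,(\omu-\pi^*)$, and the factor one half comes from differentiating the square root.

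\subsection*{Related Literature}

The closest work is \citet{DR21}. Its published version \citep{DR24} adds that it is robustly optimal to bundle goods that can be permuted without changing the prior. \citet{CZ} establish the robust optimality of bundling for a wider class of priors, which decompose into a comonotone common component and mean-zero idiosyncratic components. These papers identify environments in which a simple mechanism is exactly optimal. The present paper asks what is true in all environments, including those in which optimal screening is far from simple \citep{HN}. \citet{PY} allow asymmetric elliptical priors in a different game, where the buyer picks a linear signal at the same time as the seller picks her menu. \citet{CLW} let the seller design the buyer's information, and \citet{BHW} study consumer-optimal information for the seller in a screening model.

On the technical side I rely on the work of Brooks and Du. They prove minimax theorems for informationally robust design and identify the role of exponentially distributed, linearly ordered signals \citep{BD20,BD21,BD24a}. Lemma~\ref{lem:dual} below is a single-agent, continuous-time version of their dual reduction of an information structure \citep{BD24b}, an idea that goes back to \citet{My97}. Reading incentive multipliers as a flow is also standard \citep{CDW}. The new ingredient is a second garbling, which converts a certificate for the weighted objective into a certificate for profit.

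The signal in Theorem~\ref{thm:bundle} uses Khintchine's representation of a decreasing density as a mixture of uniform densities. Its price is the same integral that appears as the two-bidder revenue guarantee in the must-sell common value auction of \citet{BD21}. The matching bound pairs comonotone values with separate sales, in the spirit of \citet{Ca}.

\section{The Model}\label{sec:model}

A seller (she) has $n$ goods, which cost her nothing, and faces one buyer (he). Both are risk neutral and have quasilinear preferences.

\head{Types and Values} The buyer's type $\theta$ lies in a compact convex set $\Theta\subset\R^d$ and is drawn from an arbitrary prior $F$. Allocations form a polytope $Q\subset\R^d$ that contains $0$ (no trade) and a point $q^N$ (the grand bundle). The value of allocation $q$ is $\theta\cdot q$. I assume \emph{weak free disposal}:
\begin{equation}\label{eq:FD}
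0\le\theta\cdot q\le\theta\cdot q^N\qquad\text{for all }\theta\in\Theta,\ q\in Q .
\end{equation}
An \emph{environment} is a tuple $(\Theta,F,Q,q^N)$ with these properties. Arbitrary bundle values are covered by giving $\theta$ one coordinate for each nonempty bundle and letting $Q$ be the set of lotteries over bundles. An \emph{additive} environment has $\Theta\subset\R^n_+$, $Q=[0,1]^n$ and $q^N=(1,\dots,1)$.

For $z\in\R^d$, write $\overline z=z\cdot q^N$ and $h(z)=\max_{q\in Q}z\cdot q$. The function $h$ is sublinear, $h(z)\ge\overline z$, and equality holds on $\Theta$. Let $\oF$ be the cdf of the grand bundle value $\ot$, let $\omu=\E[\ot]$ be the maximal surplus, and let $H=\max_\Theta\ot$.

\head{Signals} The buyer privately observes a random variable that is jointly distributed with $\theta$. Only his posterior mean $s\in\Theta$ matters, so I identify a signal with the distribution $G$ of $s$. The set $\mG$ of signals is convex and weakly compact.

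\head{Mechanisms} A mechanism is a menu, that is, a compact set $\mM\subset Q\times\R$ of allocations and prices that contains $(0,0)$. Let $U(s,\mM)=\max_{(q,p)\in\mM}(s\cdot q-p)$. Let $P(s,\mM)$ and $P_-(s,\mM)$ be the highest and lowest prices among the maximizers. For $\lambda\in[0,1)$ and any distribution $G$ on $\Theta$, define
\[
\Pi_\lambda(G)=\max_{\mM}\ \E_G\big[P(s,\mM)+\lambda U(s,\mM)\big].
\]
The seller's optimal profit is $\Pi(G)=\Pi_0(G)$, and a menu that attains it is \emph{optimal}.

\head{Outcomes} An \emph{outcome} is a signal $G\in\mG$ together with an optimal menu $\mM$. Its consumer surplus is $\CS=\E_G[U(s,\mM)]$ and its deadweight loss is $\DWL=\omu-\Pi(G)-\CS\geq0$. It is \emph{efficient} if $\DWL=0$. Let $\CS(G)$ be the highest consumer surplus among optimal menus for $G$, and let $\CS^*=\max_{G\in\mG}\CS(G)$. An outcome that attains $\CS^*$ is \emph{buyer-optimal}.

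\head{Revenue Guarantee} The seller's best guarantee is
\[
\pi^*=\sup_{\mM}\ \inf_{G\in\mG}\ \E_G[P_-(s,\mM)] .
\]
A signal is \emph{seller-worst} if it minimizes $\Pi$ over $\mG$.

\medskip

The following facts are standard in nature. A proof is in the appendix.

\begin{lemma}\label{lem:basic}
The maxima above are attained, and:
\begin{enumerate}
\item[(i)] $\Pi_\lambda$ is weakly continuous on the set of distributions on $\Theta$;
\item[(ii)] $\CS(G)=\lim_{\lambda\downarrow0}\,(\Pi_\lambda(G)-\Pi(G))/\lambda$;
\item[(iii)] $\pi^*=\min_{G\in\mG}\Pi(G)$;
\item[(iv)] $\CS^*$ and $\pi^*$ are upper semicontinuous in the prior $F$.
\end{enumerate}
\end{lemma}

\subsection{Discussion of the model}

The model contains that of \citet{DR21}, whose value functions are linear and whose priors are exchangeable and have a density. Two features of their model are kept. First, zero costs and \eqref{eq:FD} make it efficient to trade the grand bundle with every type, so information matters only through its effect on screening. Second, when the seller has several optimal menus, the buyer-optimal outcome selects the one that is best for the buyer.

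\section{The buyer-optimal outcome}\label{sec:half}

\begin{theorem}\label{thm:half}
In every environment, every seller-worst signal $G$ satisfies $\CS(G)\ge\frac12(\omu-\pi^*)$. Consequently,
\[
\tfrac12(\omu-\pi^*)\le\CS^*\le\omu-\pi^* .
\]
\end{theorem}

Finding a buyer-optimal outcome is a bilevel problem, whose constraint is itself a multi-dimensional screening problem. Finding a seller-worst signal means minimizing the convex function $\Pi$ over the convex set $\mG$. The theorem says that any solution of the second problem solves the first to within a factor of two.

The contestable surplus that the buyer does not receive is either wasted or paid to the seller on top of her guarantee. This gives the following restatement.

\begin{corollary}\label{cor:dwl}
Every buyer-optimal outcome $(G,\mM)$ satisfies $\DWL+(\Pi(G)-\pi^*)\le\CS^*$.
\end{corollary}

In the symmetric model of \citet{DR21}, both terms on the left are zero. The next result shows that in general the first can be nearly as large as the corollary allows.

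\begin{theorem}\label{thm:tight}
For every $\eta>0$ there is an additive environment with $\omu>\pi^*$ in which:
\begin{enumerate}
\item $\CS^*<(\frac12+\eta)(\omu-\pi^*)$;
\item every buyer-optimal outcome has $\DWL\ge(1-\eta)\CS^*$;
\item every efficient outcome has $\CS\le\eta\,\CS^*$.
\end{enumerate}
Property (1) also holds for some prior with a positive density on a cube.
\end{theorem}

The number of goods in this construction grows as $\eta$ falls, and their values are perfectly correlated. One might hope that the exact result survives for a few independent goods. It does not.

\begin{theorem}\label{thm:indep}
There is an additive environment with three independent goods, each with a positive density on a common interval, in which every efficient outcome gives the seller strictly more than $\pi^*$. In this environment $\CS^*<\omu-\pi^*$.
\end{theorem}

Theorems~\ref{thm:half} and~\ref{thm:tight} are proved next, and Theorem~\ref{thm:indep} in the appendix.

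\subsection{Proof of Theorem~\ref{thm:half}}

A \emph{clock} is a random variable $T$, jointly distributed with $\theta$, that has the standard exponential distribution. Its \emph{profile} is
\[
w(t)=e^{-t}\,\E[\theta\mid T=t].
\]
Note that $\int_0^\infty\overline w(t)\td t=\omu$. For a buyer who observes $T$, the vector $-w'(t)$ is the density-weighted virtual value of \citet{My81}. The first lemma is the usual virtual surplus bound. It does not need posterior means to be monotone in $t$.

\begin{lemma}\label{lem:virtual}
Let $G$ be the signal generated by a clock whose profile $w$ is right-continuous, and is locally absolutely continuous apart from finitely many jumps. Then
\[
\Pi(G)\le\int_0^\infty h(-w'(t))\td t+\sum_{t>0}h\big(w(t-)-w(t)\big).
\]
\end{lemma}

\begin{proof}
Let $s(t)=e^tw(t)$, and let $G_\delta$ be the distribution of $s(\delta\lfloor T/\delta\rfloor)$. Fix a menu, let $(q_k,p_k)$ be the choice of $s(k\delta)$, and put $(q_{-1},p_{-1})=(0,0)$. Then $p_k-p_{k-1}\le s(k\delta)\cdot(q_k-q_{k-1})$. Profit under $G_\delta$ is therefore
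\[
\sum_{k\ge0}e^{-k\delta}(p_k-p_{k-1})\le\sum_{k\ge0}w(k\delta)\cdot(q_k-q_{k-1})=\sum_{k\ge0}\big(w(k\delta)-w(k\delta+\delta)\big)\cdot q_k .
\]
By sublinearity of $h$, this is at most the stated bound. As $\delta\downarrow0$ we have $G_\delta\to G$, and Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

The second lemma goes in the other direction. It extracts a clock from the dual of the seller's problem.

\begin{lemma}\label{lem:dual}
Let $G\in\mG$ put masses $g_1,\dots,g_m>0$ on $s_1,\dots,s_m$, and let $\lambda\in[0,1)$. There are smooth probability densities $f_1,\dots,f_m$ on $[0,\infty)$, with $\sum_ig_if_i(t)=e^{-t}$ and $f_i'(t)=O(e^{-t})$, such that $w=\sum_ig_if_is_i$ satisfies
\[
\int_0^\infty h\big(\lambda w(t)-(1-\lambda)w'(t)\big)\td t\le\Pi_\lambda(G).
\]
\end{lemma}

Here $w$ is the profile of the clock that draws $T$ from $f_i$ when the realization of $G$ is $s_i$.

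\begin{proof}
Put $c=1-\lambda$. The number $\Pi_\lambda(G)$ is the value of the linear program that maximizes $\sum_ig_i(s_i\cdot q_i-cU_i)$ over $q_i\in Q$ and $U_i\in\R$, subject to
\[
U_i\ge U_j+(s_i-s_j)\cdot q_j\quad(j\ne i),\qquad U_i\ge0 .
\]
Let $\nu_{ij}\ge0$ and $\nu_{i0}\ge0$ be optimal multipliers on these constraints, and set $\nu_{ii}=0$. By strong duality,
\begin{equation}\label{eq:flow}
\sum_{k\ge0}\nu_{jk}=cg_j+\sum_{i\ge1}\nu_{ij}\quad\text{for all }j\geq1,
\qquad
\Pi_\lambda(G)=\sum_{j\geq1}h(\psi_j),
\end{equation}
where $\psi_j=g_js_j-\sum_{i\ge1}\nu_{ij}(s_i-s_j)$.

Consider the Markov chain on $\{0,\dots,m\}$ that jumps from $i\ge1$ to $j$ at rate $\nu_{ij}/(cg_i)$ and is absorbed at $0$. Let $R$ be its generator restricted to $\{1,\dots,m\}$. The first part of \eqref{eq:flow} says that the row vector $g$ satisfies $gR=-g$. The survival probabilities $S(t)=e^{tR}\mathbf 1$ thus satisfy $\sum_ig_iS_i(t)=e^{-t}$. So absorption is certain from every state $i$, and its time has the smooth density $f_i=-S_i'$. We have $\sum_ig_if_i=e^{-t}$ and $f'=Rf$, which also gives the bound on $f_i'$. Using \eqref{eq:flow} again,
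\[
cw'=\sum_jf_j\Big[\sum_i\nu_{ij}s_i-\Big(cg_j+\sum_i\nu_{ij}\Big)s_j\Big]=\lambda w-\sum_jf_j\psi_j .
\]
Hence $h(\lambda w-cw')\le\sum_jf_jh(\psi_j)$. Integrating proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The upper bound holds because every outcome has profit at least $\pi^*$ and total surplus at most $\omu$. For the lower bound, I show that every $G\in\mG$ and every $\beta\in(0,1)$ satisfy
\begin{equation}\label{eq:key}
\Pi_{1-\beta^2}(G)\ \ge\ \beta\pi^*+(1-\beta)\omu-2H(1-\beta)^2 .
\end{equation}
This suffices. If $G$ is seller-worst, then $\Pi(G)=\pi^*$ by Lemma~\ref{lem:basic}(iii), and so
\[
\frac{\Pi_{1-\beta^2}(G)-\Pi(G)}{1-\beta^2}\ \ge\ \frac{\omu-\pi^*-2H(1-\beta)}{1+\beta}.
\]
Letting $\beta\uparrow1$ and using Lemma~\ref{lem:basic}(ii) gives $\CS(G)\ge\frac12(\omu-\pi^*)$.

Every signal is a limit of finitely supported signals: partition $\Theta$ into finitely many small cells and reveal only the cell that contains $s$. By Lemma~\ref{lem:basic}(i), it is thus enough to prove \eqref{eq:key} when $G$ has finite support. Put
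\[
\lambda=1-\beta^2,\qquad a=\frac{1-\beta}{\beta},\qquad\gamma=e^{\beta-1}.
\]
Take $f_i$ and $w$ from Lemma~\ref{lem:dual} and let $z=\lambda w-\beta^2w'$, so that $\int_0^\infty h(z)\td t\le\Pi_\lambda(G)$.

\step{1} \emph{Construction of a new clock.} For $\tau\ge0$ define
\[
k_i(\tau)=\beta^2e^{-a\beta\tau}f_i(\beta\tau)+(1-\beta)\int_{\beta\tau}^\infty e^{-at}f_i(t)\td t .
\]
These functions are nonnegative. Since $1+a=1/\beta$,
\[
\sum_ig_ik_i(\tau)=\beta^2e^{-\tau}+(1-\beta)\beta e^{-\tau}=\beta e^{-\tau}.
\]
By Fubini's theorem,
\[
\int_0^\infty k_i(\tau)\td\tau=\int_0^\infty(\beta+at)e^{-at}f_i(t)\td t\le\max_{x\ge0}\,(\beta+x)e^{-x}=\gamma .
\]
So the numbers $d_i=\gamma-\int_0^\infty k_i\td\tau$ are nonnegative, and $\sum_ig_id_i=\gamma-\beta$. It follows that
\[
\tilde f_i(\tau)=\frac{k_i(\tau)+d_ie^{-\tau}}{\gamma}
\]
is a probability density for each $i$, and that $\sum_ig_i\tilde f_i(\tau)=e^{-\tau}$. Drawing a time from $\tilde f_i$ when the realization of $G$ is $s_i$ defines a clock with the smooth profile $\tilde w=\sum_ig_i\tilde f_is_i$. Let $\tilde G\in\mG$ be the signal that it generates.

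\step{2} \emph{Profit under the new clock.} Because $\beta^2a+1-\beta=\lambda$, differentiation gives
\[
-k_i'(\tau)=\beta e^{-a\beta\tau}\big[\lambda f_i(\beta\tau)-\beta^2f_i'(\beta\tau)\big].
\]
Therefore
\[
-\gamma\tilde w'(\tau)=\beta e^{-a\beta\tau}z(\beta\tau)+e^{-\tau}\sum_ig_id_is_i .
\]
Apart from the last term, the ordinary virtual values of the new clock are positive multiples of the weighted virtual values of the old one. Lemma~\ref{lem:virtual}, sublinearity and $h(s_i)\le H$ now yield
\begin{equation}\label{eq:newprofit}
\gamma\pi^*\le\gamma\Pi(\tilde G)\le\int_0^\infty e^{-at}h(z(t))\td t+(\gamma-\beta)H .
\end{equation}

\step{3} \emph{The effect of the factor $e^{-at}$.} Use $h(z)\ge\overline z$ and integrate by parts:
\[
\int_0^\infty(1-e^{-at})h(z(t))\td t\ge\int_0^\infty\big[\lambda(1-e^{-at})+\beta^2a\,e^{-at}\big]\overline w(t)\td t\ge\beta(1-\beta)\omu .
\]
The last inequality holds because $\overline w\ge0$ and $\lambda\ge\beta^2a=\beta(1-\beta)$. Combining this with \eqref{eq:newprofit},
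\[
\Pi_\lambda(G)\ge\gamma\pi^*+\beta(1-\beta)\omu-(\gamma-\beta)H .
\]
Finally, $0\le\gamma-\beta\le(1-\beta)^2$, $\pi^*\geq0$, and $\beta(1-\beta)\omu\ge(1-\beta)\omu-(1-\beta)^2H$. This proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

The example has goods of very different worth, all exposed to one rare defect. Fix $n\ge3$ and let
\[
\theta_j=z_j-\omega,\qquad z_j=\frac{n(n+1)}{j(j+1)}\geq1,\qquad j=1,\dots,n,
\]
where $\omega\in\{0,1\}$ equals $1$ with probability $\varepsilon$. Take $\Theta=[0,n^2]^n$. To specify $\varepsilon$, let $y(t)=(nt)^{-2}$ on $[n^{-2},n^{-1}]$ and $y(t)=0$ elsewhere. Put $\xi(t)=\int_t^\infty y(r)\td r\in[0,1]$ and
\[
\varepsilon=\int_0^\infty e^{-t}\xi(t)\td t\le\int_0^\infty t\,y(t)\td t=\frac{\log n}{n^2}.
\]
For $X\in[0,n]$, let $\ell(X)$ be the minimum of $\sum_jz_j(1-q_j)$ over allocations with $\sum_jq_j=X$. This function has slope $-z_j$ on $(j-1,j)$, and
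\begin{equation}\label{eq:ell}
\ell(j)=\frac{n(n+1)}{j+1}-n\quad(0\le j\le n),\qquad jz_j=\ell(j)+n\quad(1\le j\le n).
\end{equation}
In particular $\sum_jz_j=n^2$ and $\omu=n^2-n\varepsilon$.

\step{1} \emph{The contestable surplus is at least $(1-o(1))\log n$ as $n\to\infty$.} Take the clock with $\Pr(\omega=1\mid T=t)=\xi(t)$. Its profile satisfies $-w_j'=e^{-t}(z_j-\xi-y)$, so Lemma~\ref{lem:virtual} gives
\[
\pi^*\le\int_0^\infty e^{-t}\sum_j(z_j-y(t))^+\td t=n^2-\int_0^\infty e^{-t}\sum_j\min\{z_j,y(t)\}\td t .
\]
On $[n^{-2},n^{-1}]$ we have $1\le y\le n^2$. For some $k\in\{0,\dots,n\}$, the last sum equals
\[
ky+\ell(k)=(k+1)y+\frac{n(n+1)}{k+1}-y-n\ \ge\ 2n\sqrt y-y-n\ \ge\ n\sqrt y-n=\frac1t-n .
\]
Hence $\omu-\pi^*\ge e^{-1/n}(\log n-1)-(\log n)/n$.

\step{2} \emph{Every outcome has $\CS\le\DWL+3\sqrt{\log n}$.} Describe the buyer by his posterior probability $x\in[0,1]$ of the defect, so that $\E[x]=\varepsilon$. Let $q(x)$ be his choice from the menu. Put $X(x)=\sum_jq_j(x)$ and $L(x)=\sum_jz_j(1-q_j(x))\ge\ell(X(x))$. He values his allocation at $n^2-L(x)-xX(x)$.

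By the usual one-dimensional argument, $X$ is nonincreasing and his utility is $U(1)+\int_x^1X$. Conversely, every allocation rule with nonincreasing $X$ can be implemented with utility $\int_x^1X$. Optimality forces $U(1)=0$, and profit is
\[
n^2-\E\Big[L(x)+xX(x)+\int_x^1X\Big].
\]
Let $\delta=\sqrt\varepsilon$ and $r\in(0,1)$. The seller could replace $X(x)$ by $rX(x)$ for all $x>\delta$, using allocations that attain $\ell(rX(x))$. This preserves monotonicity and weakly lowers the term $xX(x)$. Since it cannot be profitable,
\[
(1-r)\,\E\int_{\max\{x,\delta\}}^1X\ \le\ \E\big[\big(\ell(rX(x))-\ell(X(x))\big)\mathbf 1_{x>\delta}\big].
\]
Divide by $1-r$ and let $r\uparrow1$. If $X\in(j-1,j]$, the difference quotient on the right tends to $Xz_j$, and \eqref{eq:ell} gives $Xz_j\le\ell(j)+n\le\ell(X)+n$. If $X=0$, it is zero. Bounded convergence and Markov's inequality give
\[
\CS-n\delta\ \le\ \E\int_{\max\{x,\delta\}}^1X\ \le\ \E[L]+\frac{n\varepsilon}{\delta}.
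\]
Also $\DWL=\E[L-x(n-X)]\ge\E[L]-n\varepsilon$. Thus $\CS\le\DWL+3n\sqrt\varepsilon\le\DWL+3\sqrt{\log n}$.

\step{3} \emph{Conclusion.} Every outcome has $\CS+\DWL\le\omu-\pi^*$, so Step 2 gives $2\CS^*\le\omu-\pi^*+3\sqrt{\log n}$. With Step 1, this proves (1) for large $n$. By Theorem~\ref{thm:half} and Step 1, $\CS^*\ge(\frac12-o(1))\log n$, so Step 2 also proves (2) and (3). By Lemma~\ref{lem:basic}(iv), the strict inequality (1) persists for all priors on $\Theta$ close enough to this one, and these include priors with a positive density. \qed

\section{Pure bundling for arbitrary priors}\label{sec:bundle}

Theorem~\ref{thm:tight} shows that efficient pure bundling need not be best for the buyer. This section shows that he can always induce it, at a price that depends only on $\oF$.

\head{The Rank Signal} Let $\Gamma(l)=1-(1+l)e^{-l}$ be the cdf with density $le^{-l}$ on $[0,\infty)$, and let $v(l)=\oF^{-1}(\Gamma(l))$, where $\oF^{-1}$ is the quantile function. Let $L$ have distribution $\Gamma$ and satisfy $\ot=v(L)$. Thus $L$ records the rank of the grand bundle value, with ties broken by independent randomization. Under the \emph{rank signal}, the buyer observes only a number $T$ drawn uniformly from $[0,L]$.

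\head{The Price} Let $\rho:[0,1]\to[0,1]$ be the inverse of the increasing concave function $r\mapsto r(1-\log r)$. Define
\begin{equation}\label{eq:phat}
\hat p(\oF)=\int_0^\infty v(l)e^{-l}\td l=\int_0^\infty\rho\big(1-\oF(x)\big)\td x .
\end{equation}
The two integrals agree because $v(l)>x$ exactly when $\Gamma(l)>\oF(x)$, that is, when $e^{-l}<\rho(1-\oF(x))$.

\begin{theorem}\label{thm:bundle}
\leavevmode
\begin{enumerate}
\item In every environment, offering only the grand bundle at the price $\hat p(\oF)$ is an optimal mechanism under the rank signal, and the buyer accepts with probability one. Hence
\[
\pi^*\le\omu-\CS^*\le\hat p(\oF).
\]
\item For every distribution $\oF$ on $[0,H]$ and every $n$, there is an additive environment with $n$ goods, whose grand bundle value has distribution $\oF$, in which $\pi^*\ge\hat p(\oF)-H/n$.
\end{enumerate}
Thus, over all environments with a given $\oF$, the infimum of $\CS^*$ is $\omu-\hat p(\oF)$ and the supremum of $\pi^*$ is $\hat p(\oF)$.
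\end{theorem}

The reason is that, under the rank signal, the density of $T$ is nonincreasing conditional on \emph{every} type. Each virtual value is then a positive multiple of a point of $\Theta$. It inherits free disposal, and so the seller gains nothing by withholding goods.

\begin{proof}
(1) The pair $(L,T)$ has density $e^{-l}$ on $\{0<t<l\}$, so $T$ is a clock. With $m(l)=\E[\theta\mid L=l]\in\Theta$, its profile is
\[
w(t)=\int_t^\infty m(l)e^{-l}\td l .
\]
By \eqref{eq:FD}, $h(-w'(t))=e^{-t}\overline m(t)=e^{-t}v(t)$ almost everywhere. Lemma~\ref{lem:virtual} shows that no mechanism earns more than $\hat p(\oF)$. After observing $t$, the buyer values the grand bundle at $\int_0^\infty v(t+r)e^{-r}\td r$. This is at least $\hat p(\oF)$ because $v$ is nondecreasing. So the price $\hat p(\oF)$ is always accepted and is optimal. This outcome has consumer surplus $\omu-\hat p(\oF)$.

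(2) Let $\Delta=H/n$, draw $\ot$ from $\oF$, and set $\theta_j=\min\{(\ot-(j-1)\Delta)^+,\Delta\}$. These values sum to $\ot$. Fix any signal, and let $r_j\Delta$ be the best revenue from a posted price for good $j$ alone. Then $\Pr(s_j\ge x\Delta)\le\min\{1,r_j/x\}$ for $x\in(0,1]$. Integrating over $x$ gives
\[
1-\oF(j\Delta)\le\E[\theta_j]/\Delta\le r_j(1-\log r_j).
\]
Separate sales therefore earn at least $\Delta\sum_{j=1}^n\rho(1-\oF(j\Delta))\ge\hat p(\oF)-\Delta$. Now apply Lemma~\ref{lem:basic}(iii).
\end{proof}

Consider a designer who knows the demand for the grand bundle, but not which partial bundles exist or what they are worth. The theorem says that the rank signal maximizes the consumer surplus that she can be sure to induce. Learning the missing details would not improve her worst case.

\medskip

Let $\pi^B$ be the best revenue guarantee of \emph{random pure bundling}, that is, of menus whose allocations are multiples of $q^N$. By Lemma~\ref{lem:basic}(iii), applied with these allocations only, $\pi^B$ is the minimum over signals of the best revenue from a posted price for the grand bundle. This is the price of \citet{RS} for the prior $\oF$. We now have
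\begin{equation}\label{eq:chain}
\pi^B\le\pi^*\le\omu-\CS^*\le\hat p(\oF),
\end{equation}
and both ends depend on $\oF$ alone. For example, if $\ot$ is uniform on $[0,1]$, then $\pi^B\approx0.204$ and $\hat p=\frac14$. Buyer-optimal consumer surplus then lies between $0.25$ and $0.30$, whatever the number of goods and the values of the other bundles.

Let $\kappa\approx0.2435$ be the unique root in $(0,1)$ of $(1+\kappa)\log(1/\kappa)=2-\kappa$.

\begin{corollary}\label{cor:kappa}
In every environment, $\hat p(\oF)\le\pi^B+\kappa\omu$. Consequently:
\begin{enumerate}
\item every buyer-optimal outcome has $\DWL\le\kappa\omu$;
\item $\pi^B\ge\pi^*-\kappa\omu$, and no smaller constant works for all additive environments.
\end{enumerate}
\end{corollary}

The proof is in the appendix.

\section{Concluding remarks}

In the symmetric model, one signal is efficient, worst for the seller and best for the buyer. Without symmetry these properties separate, but by a bounded amount. A seller-worst signal supports an outcome with at least half of the contestable surplus for the buyer, and the rank signal supports efficient pure bundling at a price within $\kappa\omu$ of the seller's guarantee.

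Several questions remain. In Theorem~\ref{thm:tight} the contestable surplus is a small part of $\omu$, and I do not claim that $\kappa$ is the best constant in part (1) of Corollary~\ref{cor:kappa}. For independent goods, Theorem~\ref{thm:indep} shows that the buyer's share can be below one. It does not determine the worst share, or whether the buyer-optimal outcome can be inefficient. Finally, with production costs the efficient allocation depends on the type, so information has social value. That case is not covered here.

\appendix

\section{Proofs omitted from the text}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Suppose that the lowest price in a menu is negative. Raise all prices by its absolute value and add $(0,0)$. Since values are nonnegative, all previous choices remain best responses, and $P+\lambda U$ rises. Prices above $H$ are never paid. So we may restrict attention to menus in $Q\times[0,H]$, which form a compact set in the Hausdorff metric. The function $U$ is jointly continuous in $(s,\mM)$, and $P$ is jointly upper semicontinuous. Hence $\Pi_\lambda(G)$ and $\CS(G)$ are attained, and $\Pi_\lambda$ is upper semicontinuous.

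(i) I use the familiar discounting argument \citep[see][]{MP}. Let $\mM^\epsilon$ be $\mM$ with prices multiplied by $1-\epsilon$, and let $D$ be the diameter of $Q$. Suppose that $s$ chooses $(q,p)$ from $\mM$ and $s'$ chooses $(q',(1-\epsilon)p')$ from $\mM^\epsilon$. Adding their incentive constraints gives $\epsilon(p-p')\le D|s-s'|$. So the Lipschitz function
\[
\phi(s')=(1-\epsilon)\sup_{s\in\Theta}\big[P(s,\mM)-D|s-s'|/\epsilon\big]
\]
satisfies
\begin{equation}\label{eq:sandwich}
(1-\epsilon)P(\cdot,\mM)\le\phi\le P_-(\cdot,\mM^\epsilon).
\end{equation}
Also $U(\cdot,\mM^\epsilon)\ge U(\cdot,\mM)$. If $\mM$ attains $\Pi_\lambda(G)$ and $G_k\to G$, it follows that $\liminf\Pi_\lambda(G_k)\ge\Pi_\lambda(G)-\epsilon H$. So $\Pi_\lambda$ is also lower semicontinuous.

(ii) Let $\mM_\lambda$ attain $\Pi_\lambda(G)$. Then
\[
\CS(G)\le\frac{\Pi_\lambda(G)-\Pi(G)}{\lambda}\le\E_G[U(s,\mM_\lambda)].
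\]
The profit of $\mM_\lambda$ is at least $\Pi(G)-\lambda H$, so every limit point of $\mM_\lambda$ as $\lambda\downarrow0$ is optimal. This proves (ii). It also shows that $\CS(\cdot)$ is an infimum of continuous functions. It is therefore upper semicontinuous, and $\CS^*$ is attained.

(iii) Let $\Phi$ be the set of continuous functions that lie below $P_-(\cdot,\mM)$ for some menu $\mM$. It is convex, because $P_-$ is linear under Minkowski averages of menus. By \eqref{eq:sandwich}, $\Pi(G)=\sup_{\phi\in\Phi}\E_G[\phi]$. The minimax theorem \citep{Si} gives $\min_\mG\Pi=\sup_\Phi\min_\mG\E_G[\phi]\le\pi^*$. The reverse inequality is immediate.

(iv) Let $F_k\to F$. The conditions $\E[(\theta-s)\phi(s)]=0$ for continuous $\phi$ are preserved under weak limits of joint distributions. So a limit of signals for $F_k$ is a signal for $F$, and upper semicontinuity of $\CS(\cdot)$ gives that of $\CS^*$. Next let $s$ be seller-worst for $F$, and couple $\theta_k\sim F_k$ with $(\theta,s)$ so that $\E|\theta_k-\theta|\to0$. Then $\E[\theta_k\mid s]\to s$ in $L^1$. By (i) and (iii), $\limsup\pi^*(F_k)\le\pi^*(F)$.
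\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
The proof first gives a lower bound on profit in efficient outcomes. It then builds two goods, and adds a third of small value that pushes $\pi^*$ below this bound.

\step{1} \emph{A lower bound for efficient outcomes.} Let $q:[0,\infty)\to\R^3$ be bounded and Lipschitz, with $q(0)=0$ and $q_i\le1$. Its coordinates may be negative. Define
\[
b(F)=\inf\big\{\E[\theta\cdot q'(T)]:T\text{ is a clock}\big\}.
\]
I claim that if $F$ has a density, then every efficient outcome has profit at least $b(F)$.

Posterior means are strictly positive almost surely. Efficiency therefore means that almost every realization buys all three goods, at a common price $p=\Pi(G)$, so that $\os\ge p$. Take finitely supported garblings $G_k\to G$. Their realizations also satisfy $\os\ge p$. Lemma~\ref{lem:dual} with $\lambda=0$ gives a clock whose profile $w$ satisfies
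\[
\overline w(0)+\sum_i\int_0^\infty(w_i')^+\td t=\int_0^\infty h(-w')\td t\le\Pi(G_k).
\]
Here $\overline w(0)\ge p$, because $w(0)$ is an average of realizations of $G_k$. Since $\Pi(G_k)\to p$, we get $\overline w(0)\to p$ and $\int(w_i')^+\to0$. The claim follows from
\[
b(F)\le\int_0^\infty w\cdot q'\td t=\overline w(0)+\sum_i\int_0^\infty w_i'(1-q_i)\td t\le\overline w(0)+\sum_i\|1-q_i\|_\infty\int_0^\infty(w_i')^+\td t .
\]

As $q'$ is bounded, $b$ is continuous in $F$, by the coupling used for Lemma~\ref{lem:basic}(iv). That lemma also says that $\pi^*$ is upper semicontinuous. So it suffices to find a path $q$ and a bounded product prior, with or without a density, such that $\pi^*<b(F)$. Smoothing the marginals then gives the first assertion of the theorem. The second follows, because an outcome with $\CS=\omu-\pi^*$ is efficient and has profit $\pi^*$.

\step{2} \emph{The first two goods.} Let $\alpha=\log\frac65$, let $\alpha'>\alpha$ be close to $\alpha$, and let $\delta>0$ be small. Put
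\[
t_1=\alpha,\qquad t_2=t_1+\delta,\qquad t_3=t_2+\alpha',\qquad t_4=t_3+\delta,\qquad y_k=e^{t_k}.
\]
These times cut $[0,\infty)$ into consecutive intervals $I_1,\dots,I_5$, closed on the left. Let $T$ be standard exponential. Given $T$, draw $X\in\{x_0,y_1\}$ and $Y$ as follows, where $x_0$, $\chi$ and $\zeta$ are specified below.
\begin{itemize}
\item On $I_1$, set $(X,Y)=(y_1,y_1)$ with probability $(e^T-1)/(y_1-1)$. Otherwise draw $(X,Y)$ from a fixed distribution $\zeta$ with mean $(1,1)$.
\item On $I_2$, set $(X,Y)=(y_1,e^T)$.
\item On $I_3$, draw $Y\in\{y_2,y_3\}$ with mean $e^T$. If $Y=y_2$, set $X=y_1$. If $Y=y_3$, set $X=x_0$ with probability $\chi$.
\item On $I_4\cup I_5$, set $Y=\min\{e^T,y_4\}$, and set $X=x_0$ with probability $\frac14$.
\end{itemize}
Let $M_0$ be the total probability of a draw from $\zeta$, and let $M_1=\Pr(T\in I_1)-M_0$. Let $N_0=\Pr(T\in I_3,Y=y_2)$ and $N_1=\Pr(T\in I_3,Y=y_3)$. The measure $M_0\zeta$ has three parts:
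\begin{itemize}
\item a copy, scaled by $\frac13$ and moved to $X=x_0$, of the mass that the other draws place on $\{y_1\}\times[y_1,y_2]$;
\item a mass $m$ at $(x_0,y_3)$;
\item the remaining mass $m_0$ at $Y=0$, one quarter of it at $X=x_0$.
\end{itemize}
Choose $m$ and $\chi$ to solve
\[
\tfrac13(y_1M_1+\delta+y_2N_0)+y_3m=M_0,\qquad m+\chi N_1=\tfrac14(m+N_1).
\]
The first equation says that $\E_\zeta[Y]=1$. Then choose $x_0$ so that $\E_\zeta[X]=1$. At $\alpha'=\alpha$ and $\delta=0$,
\[
M_0=1-5\alpha,\qquad M_1=5\alpha-\tfrac56,\qquad N_0=\tfrac56M_0,\qquad N_1=\tfrac56M_1,
\]
which gives $m\approx0.0192$, $m_0\approx0.0186$, $\chi\approx0.029$ and $x_0\approx0.963$. For nearby parameters we thus have $m,m_0>0$, $0<\chi<\frac14$ and $0<x_0<1$.

By construction $\Pr(X=x_0\mid Y)=\frac14$, so $X$ and $Y$ are independent. Moreover $\E[Y\mid T]=\min\{e^T,y_4\}$, while $\E[X\mid T]$ equals $e^T$ on $I_1$ and is nonincreasing from $t_1$ on. So $e^{-t}\E[X\mid T=t]$ and $e^{-t}\E[Y\mid T=t]$ are nonincreasing. They equal $1$ on $[0,t_1]$ and $[0,t_4]$, respectively.

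\step{3} \emph{The third good, and an upper bound on $\pi^*$.} For small $\eta>0$, define $a_3$, $a_1$ and $m'$ by
\[
a_3=e^{-\alpha}+\eta,\qquad a_1\alpha+a_3\alpha'=\Pr(T\in I_1\cup I_3),\qquad m'=a_3\alpha'-\Pr(T\in I_3).
\]
At $\alpha'=\alpha$ and $\delta=\eta=0$, we have $a_1\approx0.8426>\frac56$ and $m'\approx0.0130$. So $a_1>e^{-\alpha}$ and $0<m'<m$ for nearby parameters. Let $u$ be the density equal to $a_1$ on $I_1$, to $a_3$ on $I_3$, and to $e^{-t}$ elsewhere.

I construct a time $T^*$ with density $u$. Set $T^*=T$ if $T\notin I_1\cup I_3$. Split the remaining event into four parts:
\begin{enumerate}
\item[(a)] the draws from $\zeta$, less a randomly chosen mass $m'$ of the atom $(x_0,y_3)$;
\item[(b)] the other draws on $I_1$;
\item[(c)] the event $\{T\in I_3,\,Y=y_2\}$;
\item[(d)] the event $\{T\in I_3,\,Y=y_3\}$, together with the mass removed in (a).
\end{enumerate}
Draw $T^*$ uniformly from an initial segment of $I_1$ on (a), and from the rest of $I_1$ on (b), with lengths proportional to the two masses. Treat (c) and (d) in the same way on $I_3$. Then $T^*$ has density $u$.

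Given $(X,Y)$, the density of $T$ is bounded away from zero on each of these segments that is used. For the atom $(x_0,y_3)$ this relies on $\chi>0$. So the conditional law of $T^*$ given $(X,Y)$ has a density $r(X,Y,t)$ with respect to that of $T$, and $r$ is bounded by some $K$. Given $(X,Y,T)$, let $Z=K$ with probability $r(X,Y,T)/K$, and $Z=0$ otherwise. Then $\Pr(Z=K\mid X,Y)=1/K$. Thus $X,Y,Z$ are independent, $\E[Z]=1$, and $e^{-t}\E[Z\mid T=t]=u(t)$.

Let $\theta=(\sigma X,Y,\epsilon Z)$, where $\sigma,\epsilon>0$ are chosen below. With additive values, the bound of Lemma~\ref{lem:virtual} is the sum of the total decreases of the coordinates of the profile. The function $u$ increases only at $t_2$. Hence
\begin{equation}\label{eq:upper}
\pi^*\le\sigma+1+\epsilon\,(a_1+a_3-e^{-t_2}).
\end{equation}
As $\delta\downarrow0$, the coefficient of $\epsilon$ tends to $a_0-\eta(\alpha'-\alpha)/\alpha$, where
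\[
a_0=\big(1-e^{-\alpha-\alpha'}-\alpha'e^{-\alpha}\big)/\alpha .
\]

\step{4} \emph{A lower bound on $b(F)$.} Define $q$ through its derivatives, each of which integrates to $1$.
\begin{itemize}
\item $q_1'=1/\alpha$ on $I_1$, and $q_1'=0$ afterwards.
\item $q_2'$ is continuous. It equals $2J$ on $I_1$, $J$ on $I_3$ and $0$ on $I_5$, and it is linear on $I_2$ and $I_4$. Here $J>0$ is the normalizing constant.
\item $q_3'=1/t_2$ on $[0,t_3+\delta/2]$, except on the middle third of $I_2$, where it takes the negative constant value required by the normalization. Afterwards $q_3'=0$.
\end{itemize}
Then $q_i\le1$ for each $i$. Step 2 gives $\E[\theta_1q_1'(T)+\theta_2q_2'(T)]=\sigma+1$. As $\delta\downarrow0$, the integral of $q_3'$ over the middle third of $I_2$ tends to $-\alpha'/\alpha$, so $\E[q_3'(T)]\to a_0$.

Choose $\sigma$ so that $\sigma(y_1-x_0)/\alpha=\int_{I_2}(y_3-e^\tau)|q_2''(\tau)|\td\tau$, and define
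\[
\Lambda(t)=\frac{\sigma(y_1-X)}{\alpha}\mathbf 1_{t\ge t_1}+\int_0^t(e^\tau-Y)\,|q_2''(\tau)|\td\tau .
\]
This differs from $\theta_1q_1'(t)+\theta_2q_2'(t)$ by a function of $\theta$ plus a function of $t$. The expected difference is therefore the same for all clocks. The minimizers of $\Lambda$ are as follows.
\[
\begin{array}{l|ll}
 & X=y_1 & X=x_0\\ \hline
Y\in\{0,y_1\} & {[0,t_1]} & {[0,t_1)}\\
Y\in(y_1,y_2) & \{\log Y\} & {[0,t_1)}\\
Y=y_2 & {[t_2,t_3]} & {[0,t_1)}\\
Y=y_3 & {[t_2,t_3]} & {[0,t_1)\cup[t_2,t_3]}\\
Y\in(y_3,y_4) & \{\log Y\} & \{\log Y\}\\
Y=y_4 & {[t_4,\infty)} & {[t_4,\infty)}
\end{array}
\]
The clock $T$ of Step 2 is almost surely a minimizer. Comparing an arbitrary clock with $T$ gives
\[
b(F)\ge\sigma+1+\E\,\inf_{t\ge0}\big[\Lambda(t)-\min\Lambda+\epsilon Zq_3'(t)\big].
\]
For almost every $(X,Y)$, the function $q_3'$ is constant on a neighborhood of the closure of the set of minimizers, and $\Lambda-\min\Lambda$ is bounded away from zero outside that neighborhood. So $q_3'(T)$ is almost surely a function of $(X,Y)$, and the infimum equals $\epsilon Zq_3'(T)$ for all small $\epsilon$. The infimum is also at most $\epsilon K\|q_3'\|_\infty$ in absolute value. Bounded convergence and the independence of $Z$ give
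\begin{equation}\label{eq:lower}
b(F)\ge\sigma+1+\epsilon\,\E[q_3'(T)]+o(\epsilon).
\end{equation}

Fix $\alpha'-\alpha>0$ and $\eta>0$ small. Then fix $\delta>0$ so small that the coefficient of $\epsilon$ in \eqref{eq:lower} exceeds the one in \eqref{eq:upper}. For small $\epsilon$ we obtain $\pi^*<b(F)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Take a signal under which the best posted price for the grand bundle earns $\pi=\pi^B$, and let $\overline G$ be the cdf of $\os$. If $\pi=0$, then $\omu=0$ and the inequality is trivial, so assume $\pi>0$.

By \eqref{eq:phat}, $\hat p(\oF)=\E[\ot/L]$ when $L\sim\Gamma$ is comonotone with $\ot$. By the rearrangement inequality, this is the minimum of $\E[\ot/L]$ over all couplings. Now take $L$ comonotone with $\os$ and independent of $\theta$ given $s$. Then $\E[\ot/L]=\E[\os/L]=\hat p(\overline G)$. Hence $\hat p(\oF)\le\hat p(\overline G)$.

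The function $u=1-\overline G$ satisfies $u(x)\le\min\{1,\pi/x\}$ and $\int_0^\infty u\td x=\omu$. Since $\rho$ is convex and $\rho(0)=0$,
\begin{equation}\label{eq:convex}
\hat p(\overline G)-\kappa\omu=\int_0^\infty\big(\rho(u)-\kappa u\big)\td x\le(1-\kappa)\pi+\int_\pi^\infty\Big(\rho\big(\tfrac\pi x\big)-\kappa\tfrac\pi x\Big)^+\td x .
\end{equation}
Substitute $\pi/x=ye^{1-y}$ with $y\ge1$, so that $\rho(\pi/x)=e^{1-y}$. The last integral becomes
\[
\pi\int_1^{1/\kappa}\Big(\frac1y-\kappa\Big)\Big(1-\frac1y\Big)\td y=\pi\big[(1+\kappa)\log(1/\kappa)-2(1-\kappa)\big]=\kappa\pi .
\]
So $\hat p(\oF)\le\pi^B+\kappa\omu$. A buyer-optimal outcome has $\DWL\le\omu-\CS^*-\pi^*$, and the inequalities in (1) and (2) now follow from \eqref{eq:chain}.

For tightness, let $1-\oF(x)=\min\{1,1/x\}$ for $x<\kappa e^{1/\kappa-1}$, and $1-\oF(x)=0$ otherwise. Then \eqref{eq:convex} is an equality with $\overline G=\oF$ and $\pi=1$, so $\hat p(\oF)=1+\kappa\omu$. Full revelation shows that $\pi^B\le1$. The environments of Theorem~\ref{thm:bundle}(2) therefore have $\pi^*-\pi^B\ge\kappa\omu-H/n$, and $n$ is arbitrary.
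\end{proof}

\end{document}
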